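# On the Exact Noise Classes for Horizon-Free Uniform Error Bounds in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bound that holds at all inputs and all times should shrink as data accumulate. For kernel ridge regression under variance-bounded noise, the available bound grows instead. We determine exactly which i.i.d. noise distributions admit a shrinking bound for all deterministic designs and all kernels of smoothness order $p$ in dimension $d$. The condition is a finite moment of order $1+d/p$ if $p<d$, a tail condition of type $L^2\log^3L$ if $p=d$, and one of type $L^2\log L$ if $p>d$. Outside these classes, the estimate can diverge almost surely while the posterior variance tends to zero uniformly. For $p<d$, this happens for the Matérn kernel under uncertainty sampling. As a consequence, the Lai–Robbins–Wei consistency theorem fails in infinite dimension, and we identify its exact replacement.

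## 1 Introduction

Safety certificates based on kernel ridge regression (KRR) need error bounds that hold simultaneously over inputs and sample sizes. Most such bounds assume sub-Gaussian noise (Abbasi-Yadkori, 2013; Fiedler et al., 2021). Teutsch et al. (2026) cover a hierarchy of noise classes for deterministic inputs, down to noise with only a finite variance.

In that last class, their bound blows up with the sample size. It comes from Chebyshev's inequality and union bounds over times and grid points, so the growth might be an artifact of the proof. Indeed, the mean squared error at each input tends to zero with the posterior variance. This leads to our question: *for which noise distributions does the blow-up belong to the estimator itself?*

**Contributions.** We give a necessary and sufficient condition for every smoothness order and every dimension. When it holds, the error is bounded by a function of the local posterior variance alone. When it fails, we exhibit almost sure divergence. Finite variance is insufficient in all regimes. We also find the power of the posterior variance that a given number of moments supports.

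**Outline.** Section 2 fixes the setting, and Section 3 states the results. Section 4 relates them to earlier work, Section 5 gives examples, and Section 6 concludes. Complete proofs are in Appendix A.

**Notation.** For a random variable, $\|X\|_r$ is the $L^r$ norm and $\|X\|_{r,\infty}=\sup_{\lambda>0}\lambda\,\mathbb P[|X|>\lambda]^{1/r}$. Constants $c,C>0$ may depend on the kernel, the dimension and the exponents, but never on the design or the noise law. The dyadic partition of $[0,1]^d$ into cubes of side $2^{-j}$ is $\mathcal D_j$, and $|Q|$ is the volume of $Q$.

## 2 Problem Setup

Let $k$ be a kernel on $\mathcal X=[0,1]^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and let $\|f\|_{\mathcal H_k}\le B$. We observe $y_i=f(x_i)+M_i$. The design $(x_i)_{i\ge1}$ is deterministic, and the $M_i$ are i.i.d. copies of a centered variable $M$. With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, put

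$$\mathbf h_t(x)=(\mathbf K_t+\varrho^2\mathbf I)^{-1}\mathbf k_t(x),\qquad \mu_t(x)=\mathbf y_t^\top\mathbf h_t(x),\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top\mathbf h_t(x).$$

Replacing $k$ by $k/\varrho^2$, we take $\varrho=1$. The noise term $N_t(x)=\sum_{i\le t}M_ih_{t,i}(x)$ satisfies

$$|\mu_t(x)-f(x)-N_t(x)|\le B\tilde\sigma_t(x),\qquad \tilde\sigma_t^2=\sigma_t^2-\|\mathbf h_t\|^2 \tag{1}$$

(Teutsch et al., 2026, Appendix A.1). A *horizon-free bound* is a nondecreasing function $\omega_\delta:[0,\infty)\to[0,\infty)$ with $\omega_\delta(0+)=0$ such that, for every design,

$$\mathbb P\big[\forall x,t:\ |f(x)-\mu_t(x)|\le B\tilde\sigma_t(x)+\omega_\delta(\sigma_t(x))\big]\ge1-\delta. \tag{2}$$

A design is *exploring* if $\max_x\sigma_t(x)\to0$. *Uncertainty sampling* is the deterministic design $x_t\in\arg\max_x\sigma_{t-1}(x)$.

**Assumption 2.1.** The kernel has *order* $p>0$: the space $\mathcal H_k$ embeds continuously in the Hölder–Zygmund space $\mathcal C^{p/2}(\mathcal X)=B^{p/2}_{\infty,\infty}(\mathcal X)$.

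A $p$-Hölder kernel with $p\le1$, as assumed by Teutsch et al., has order $p$. The Matérn-$\nu$ kernel has RKHS $H^{\nu+d/2}$ and order $2\nu$. The squared exponential kernel has every order. Throughout,

$$\alpha=p/2,\qquad q_*=1+d/p,\qquad D=d/\alpha=2q_*-2.$$

### 2.1 Classes of Random Variables

We write $M\in\mathcal L^q$ if $\mathbb E|M|^q<\infty$. We write $M\in\mathcal J_\kappa$ if

$$J_\kappa(M)=\int_1^\infty\tau(u)(\ln u)^\kappa\,\frac{du}{u}<\infty,\qquad \tau(u)=\sup_{v\ge u}v^2\,\mathbb P[|M|>v].$$

By Fubini's theorem,

$$\mathbb E[M^2\ln_+^{\kappa+1}|M|]<\infty\ \Longrightarrow\ M\in\mathcal J_\kappa\ \Longrightarrow\ \mathbb E[M^2\ln_+^\kappa|M|]<\infty .$$

The second implication is an equivalence if $v^2\,\mathbb P[|M|>v]$ is eventually nonincreasing. With $u_n=2^{2^n}$, monotonicity of $\tau$ gives

$$1+J_\kappa(M)\asymp1+\sum_{n\ge0}2^{(\kappa+1)n}\tau(u_n). \tag{3}$$

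## 3 Main Results

Let $\phi$ be a feature map of $k$, let $\phi_i=\phi(x_i)$, and let $A_t=(I+\sum_{i\le t}\phi_i\otimes\phi_i)^{-1}$. For any vector $\psi$ in feature space, define

$$h_{t,i}(\psi)=\langle\phi_i,A_t\psi\rangle\mathbf 1_{i\le t},\qquad \sigma_t^2(\psi)=\langle\psi,A_t\psi\rangle .$$

For $\psi=\phi(x)$, these are the quantities of Section 2. We call $\ell_i=\sigma_i(x_i)<1$ the leverage of observation $i$. Our starting point is a maximal inequality in which high moments are discounted by leverage.

**Lemma 3.1.** Let $k$ be any kernel and $r>2$. Let $\xi_i$ be independent and centered, with $\mathbb E\xi_i^2\le v^2$ and $\ell_i^{r-2}\mathbb E|\xi_i|^r\le b^r$. Then, for all $t_0\ge0$ and $\psi$,

$$\Big\|\sup_{t\ge t_0}|\xi^\top\mathbf h_t(\psi)|\Big\|_r\le C_r(v+b)\,\sigma_{t_0}(\psi).$$

*Proof sketch.* Time is measured by the decrease of the posterior variance; see Appendix A.1.

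**Table 1.** The exact noise classes.

| Regime | Class $\mathcal M_{p,d}$ | Bound on $N^*=\sup_{t,x}\lvert N_t(x)\rvert$ |
|---|---|---|
| **(a)** $p<d$ | $\mathcal L^{q_*}$ | $\lVert N^*\rVert_{q_*,\infty}\le C\lVert M\rVert_{q_*}$ |
| **(b)** $p=d$ | $\mathcal J_3$ | $\lVert N^*\rVert_{2,\infty}\le C(1+J_3(M))^{1/2}$ |
| **(c)** $p>d$ | $\mathcal J_1$ | $\lVert N^*\rVert_{2,\infty}\le C(1+J_1(M))^{1/2}$ |

**Theorem 3.2 (Exact noise classes).** For every $p>0$ and $d\ge1$, the following are equivalent.

1. $M\in\mathcal M_{p,d}$.
2. Every kernel of order $p$ admits a horizon-free bound (2) for every $\delta\in(0,1)$.
3. For every kernel of order $p$, every exploring design and every $f\in\mathcal H_k$, we have $\sup_x|\mu_t(x)-f(x)|\to0$ almost surely.

The inequalities in Table 1 hold for every design. If $M\notin\mathcal M_{p,d}$, there are a kernel of order $p$ and an exploring design for which $\sup_{t,x}|\mu_t(x)|=\infty$ almost surely, for every $f\in\mathcal H_k$. In regime (a), one can take the Matérn-$p/2$ kernel with uncertainty sampling. In regime (c), the divergence occurs at one fixed input.

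*Proof sketch.* In regime (a), Lemma 3.1 lets $q_*$ noise moments do the work of $D=2q_*-2$ moments, which is the critical number for chaining over $\mathcal X$. With two moments, chaining over time is critical and costs a logarithm. For $p=d$, chaining over inputs costs another. The exact endpoints follow because large contributions at different scales rarely occur at the same place. For necessity, we find designs in which many observations each receive a large weight at some time. See Appendix A.2.

### 3.1 Shape of the Bound

With more moments, $\omega_\delta$ can be a power.

**Proposition 3.3.** Let $k$ have order $p$, let $\theta\in(0,1)$, and put $q_\theta=2q_*/(2-\theta)$. If $M\in\mathcal L^q$ with $q>\max\{2,q_\theta\}$, then (2) holds with

$$\omega_\delta(\sigma)=C\,\|M\|_q\,\delta^{-1/q}\sigma^\theta .$$

If $M\notin\mathcal L^{q_\theta}$, then $\sup_{t,x}|N_t(x)|/\sigma_t(x)^\theta=\infty$ almost surely for the Matérn-$p/2$ kernel with uncertainty sampling.

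*Proof sketch.* We apply Lemma 3.1 separately at each level of the posterior variance; see Appendix A.3.

### 3.2 A Single Input

At a fixed input, no smoothness is needed.

**Corollary 3.4.** We have $M\in\mathcal J_1$ if and only if, for every kernel, design, $f\in\mathcal H_k$ and input $x$,

$$\sigma_t(x)\to0\quad\Longrightarrow\quad\mu_t(x)\to f(x)\ \text{ almost surely}.$$

The proof is in Appendix A.4.

### 3.3 Remarks

The upper bounds also hold on any compact domain with a Hölder kernel: in Lemma A.1, use one node in each cube that meets the domain. For $p\le1$, the kernels in our counterexamples are $p$-Hölder. The characterization therefore also holds under the assumptions of Teutsch et al. (2026).

In regimes (b) and (c), necessity concerns the whole class of kernels of order $p$. We do not claim that a particular kernel, such as the squared exponential, requires $\mathcal J_1$. We have not computed numerical values for the constants.

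## 4 Discussion and Related Work

**Uniform bounds under heavy tails.** The scaling factor in Theorem 3.2(d) of Teutsch et al. (2026) grows polynomially in time and in the grid size. Our bounds depend on neither, and our counterexamples show that some growth is unavoidable under finite variance alone. Their Proposition 3.5, following Chowdhury & Gopalan (2019), changes the estimator by truncating the outputs. We keep the ordinary estimator and truncate only within proofs, as in the Marcinkiewicz–Zygmund strong law.

Mollenhauer et al. (2025) treat $L^2$ risk under heavy tails and random design. Tuo & Zou (2024) prove uniform rates for KRR under sub-Gaussian noise and note the contrast with series estimators. For those, Chen & Christensen (2015) obtain optimal rates on regular random designs with $2+d/\nu$ moments, where $\nu$ is the Hölder smoothness. This number is the limit of our $q_\theta$ as $\theta\to1$. Inputs that depend on past noise face separate obstructions (Lattimore, 2023; Hu & Simchi-Levi, 2026) and are not covered here.

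**Strong consistency.** For finitely many deterministic regressors and i.i.d. noise of finite variance, Lai, Robbins & Wei (1979) show that a least squares coefficient converges almost surely whenever its variance tends to zero. Corollary 3.4 shows that the RKHS analogue is false, and that $\mathcal J_1$ is exactly the condition that restores it.

**Techniques.** The logarithms are those of the Rademacher–Menshov theorem. Our peaked functions are a Fourier version of Menshov's counterexample, and doubly exponential blocks are familiar from Tandori's theorem; see Kashin & Saakyan (1989) and Bednorz (2013). The leverage count is an information gain argument (Srinivas et al., 2010; Vakili et al., 2021). Grouping times by a determinant follows Abbasi-Yadkori et al. (2011).

## 5 Examples

**Student noise.** Take Student noise with three degrees of freedom. For the kernel $\exp(-\|x-x'\|)$ on $[0,1]^2$, we have $q_*=3$. Under uncertainty sampling, the estimates are almost surely unbounded, although their pointwise mean squared errors tend to zero uniformly. For the squared exponential kernel in any dimension, the same noise admits the bound $C_{\delta,\theta}\,\sigma_t(x)^\theta$ for every $\theta<1$ and every design.

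**Borderline tails.** Let $\mathbb P[|M|>u]=u^{-2}(\ln u)^{-a}$ for large $u$. The variance is finite exactly when $a>1$. The condition of regime (c) is $a>2$, and that of regime (b) is $a>4$.

## 6 Conclusions

We have characterized the noise distributions under which ordinary KRR admits shrinking error bounds, uniformly over inputs, times and deterministic designs. Smooth kernels need about one logarithm beyond finite variance, and rough kernels need $1+d/p$ moments. Below these thresholds, the estimator itself can diverge.

## References

- Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2013.
- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Bednorz, W. The complete characterization of a.s. convergence of orthogonal series. *Ann. Probab.*, 2013.
- Chen, X., Christensen, T. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics*, 2015.
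- Chowdhury, S. R., Gopalan, A. Bayesian optimization under heavy-tailed payoffs. NeurIPS, 2019.
- Fiedler, C., Scherer, C., Trimpe, S. Practical and rigorous uncertainty bounds for Gaussian process regression. AAAI, 2021.
- Hu, H., Simchi-Levi, D. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- Kashin, B., Saakyan, A. *Orthogonal Series*. AMS, 1989.
- Lai, T. L., Robbins, H., Wei, C. Z. Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.*, 1979.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Ledoux, M., Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Mollenhauer, M., Mücke, N., Meunier, D., Gretton, A. Regularized least squares learning with heavy-tailed noise is minimax optimal. 2025.
- Móricz, F. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, 1976.
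- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Gaussian process optimization in the bandit setting. ICML, 2010.
- Teutsch, J., Molodchyk, O., Leibold, M., Faulwasser, T., Lederer, A. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757, 2026.
- Tuo, R., Zou, L. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
- Vakili, S., Khezeli, K., Picheny, V. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

## A Proofs

We use the following standard results.

- **Rosenthal.** For independent centered $X_i$ and $r\ge2$, we have $\mathbb E|\sum X_i|^r\le C_r[(\sum\mathbb EX_i^2)^{r/2}+\sum\mathbb E|X_i|^r]$.
- **Móricz (1976).** If $r>2$, $(c_t)$ is nondecreasing, and $\|S_t-S_{t'}\|_r^2\le c_t-c_{t'}$ for all $t'\le t$, then $\|\max_{t_0\le t\le T}|S_t-S_{t_0}|\|_r^2\le C_r(c_T-c_{t_0})$.
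- **Lévy.** For independent symmetric vectors, $\mathbb P[\max\|X_i\|>\lambda]\le2\,\mathbb P[\|\sum X_i\|>\lambda]$.
- **Comparison** (Ledoux & Talagrand, 1991, Lemma 4.6). Let $\xi,\zeta$ have independent symmetric coordinates with $\mathbb P[|\xi_i|>v]\le4\,\mathbb P[|\zeta_i|>v]$ for all $v>0$. Then $\mathbb EF(\Phi(\xi))\le\mathbb EF(4\Phi(\zeta))$ for every seminorm $\Phi$ and convex nondecreasing $F\ge0$.
- **Weak triangle inequality.** $\|\sum X_n\|_{2,\infty}\le2\sum\|X_n\|_{2,\infty}$.

Since $\mathbb P[X>2\lambda]\le\mathbb E(X-\lambda)_+/\lambda$, convex comparisons transfer bounds on $\|\cdot\|_{r,\infty}$ for $r>1$, up to a constant. By Jensen's inequality, we may therefore replace $M$ by the difference of two independent copies. Thus **$M$ is taken symmetric when proving weak-norm bounds**. Infinite horizons follow from finite ones by monotone convergence. Observations with $\ell_i=0$ have zero weight and are discarded.

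### A.1 Proof of Lemma 3.1

Suppress $\psi$, and put $\Delta(t',t)=\sigma_{t'}^2-\sigma_t^2$ for $t'\le t$. We have

$$\mathbf h_{t'}^\top\mathbf h_t=\langle A_{t'}\psi,(A_{t'}^{-1}-I)A_t\psi\rangle=\sigma_t^2-\langle A_{t'}\psi,A_t\psi\rangle .$$

Together with Cauchy–Schwarz and $A_t\preceq A_i$ for $i\le t$, this gives

$$\|\mathbf h_t\|\le\sigma_t,\qquad\|\mathbf h_t-\mathbf h_{t'}\|^2\le\Delta(t',t),\qquad|h_{t,i}|\le\ell_i\sigma_t. \tag{4}$$

Write $h_{t,i}=h_{i,i}\mathbf 1_{i\le t}+g_{t,i}$. By (4), $h_{i,i}^2\le\Delta(i-1,i)$, so $\|g_t-g_{t'}\|\le2\Delta(t',t)^{1/2}$. Moreover,

$$g_{t,i}-g_{t',i}=-\langle\phi_i,(A_{t'\vee i}-A_{t\vee i})\psi\rangle .$$

The operator here is positive semidefinite and is dominated by both $A_i$ and $A_{t'}-A_t$. Hence $|g_{t,i}-g_{t',i}|\le\ell_i\Delta(t',t)^{1/2}$.

If $\|a\|\le2\eta$ and $|a_i|\le\ell_i\eta$, Rosenthal's inequality gives $\|\xi^\top a\|_r\le C_r(v+b)\eta$. Apply this to each of the three terms in

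$$\mathbf h_t=\mathbf h_{t_0}+(h_{i,i}\mathbf 1_{t_0<i\le t})_i+(g_t-g_{t_0}).$$

Doob's inequality controls the supremum of the second term, and Móricz's inequality that of the third. ∎

### A.2 Proof of Theorem 3.2

#### Auxiliary lemmas

For nonnegative variables indexed by dyadic cubes, write $W(Y)=\sup_x\sum_{Q\ni x}Y_Q$. Also write $Z(\xi,\psi)=\sup_t|\xi^\top\mathbf h_t(\psi)|$.

**Lemma A.1.** Let $k$ have order $p$. Each $Q\in\mathcal D_j$ carries at most $C$ vectors $\psi_{Q,a}$ of norm at most $C2^{-j\alpha}$ such that, for every sequence $\xi$,

$$\sup_{t,x}|\xi^\top\mathbf h_t(x)|\le C\,W(Y[\xi]),\qquad Y_Q[\xi]=\sum_aZ(\xi,\psi_{Q,a}). \tag{5}$$

Furthermore, for every design and $\eta>0$,

$$\#\{i:\ell_i^2\ge\eta\}\le C\eta^{-q_*}. \tag{6}$$

*Proof.* Let $P_Q(x)=\sum_a\pi_{Q,a}(x)\phi(z_{Q,a})$ be tensor Lagrange interpolation of degree $\lfloor\alpha\rfloor$ on a fixed grid rescaled to $Q$. By Whitney's inequality, functions in the unit ball of $\mathcal C^\alpha$ lie within $C2^{-j\alpha}$ of a polynomial of that degree on $\overline Q$. Duality gives $\|\phi(x)-P_Q(x)\|\le C2^{-j\alpha}$ there.

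Put $\psi_{Q,a}=\phi(z_{Q,a})-P_{Q'}(z_{Q,a})$, where $Q'$ is the parent of $Q$ and $P_{Q'}=0$ at the root. Then $P_Q-P_{Q'}=\sum_a\pi_{Q,a}\psi_{Q,a}$, and telescoping proves (5).

For (6), retain any $n$ observations with $\ell_i^2\ge\eta$ and delete the rest. Their new leverages satisfy $\ell_i'\ge\ell_i$. Their Gram matrix $\mathbf K$ therefore satisfies

$$\ln\det(\mathbf I+\mathbf K)=-\sum_i\ln(1-\ell_i'^2)\ge n\eta .$$

For every $j$, all features lie within $C2^{-j\alpha}$ of a subspace of dimension $C2^{jd}$. The ordered eigenvalues of $\mathbf K$ thus obey $\sum_{m'\ge m}\lambda_{m'}\le Cnm^{-p/d}$, and so $\lambda_m\le Cnm^{-1-p/d}$. Hence $n\eta\le\sum_m\ln(1+\lambda_m)\le Cn^{d/(d+p)}$. ∎

The next lemma combines independent scales more efficiently than the triangle inequality.

**Lemma A.2.** Suppose the families $(Y_Q)_{Q\in\mathcal D_j}$ are independent across $j$.

1. If $r>2$ and $\mathbb EY_Q^r\le a_j|Q|$ on $\mathcal D_j$, then $\mathbb EW(Y)^r\le C_r\sum a_j$.
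2. If $\|Y_Q\|_{2,\infty}^2\le a_j|Q|$ on $\mathcal D_j$, then $\|W(Y)\|_{2,\infty}^2\le C\sum a_j$.

*Proof.* For part 1, assume finite depth and $\sum a_j=1$. Let $W_R$ be the largest sum along a descending chain starting at $R$. Put $W_R'=W_R-Y_R$ and $K=\max_R\mathbb EW_R^r/|R|<\infty$. Summing $(y+w)^r-w^r\le C(y^r+yw^{r-1})$ along a maximizing chain gives

$$W_R^r\le C\sum_{Q\subseteq R}Y_Q^r+CW_R^{r-2}\sum_{m\ge0}X_m,$$

where $X_m$ is the maximum of $Y_QW_Q'$ over the cubes $m$ levels below $R$. Since $Y_Q$ and $W_Q'$ are independent,

$$\mathbb EX_m^r\le\sum_QK|Q|^2=K|R|^22^{-md}.$$

Hölder's inequality now yields

$$\mathbb EW_R^r\le C|R|+C(K|R|)^{1-2/r}(K|R|^2)^{1/r}.$$

Thus $K\le C+CK^{1-1/r}$, and $K\le C$.

For part 2, some $Y_Q$ exceeds $\lambda$ with probability at most $\lambda^{-2}\sum a_j$. Also $\mathbb E(Y_Q\wedge\lambda)^3\le3\lambda a_j|Q|$. Apply part 1 with $r=3$ to the truncated family, and then Markov's inequality. ∎

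**Lemma A.3.** Let the families $Y^n=(Y^n_Q)_Q$ be independent across $n\in\mathcal N\subseteq\{0,1,\dots\}$. Suppose that $b_n\ge1/u_n$ and

$$\|Y_Q^n\|_{2,\infty}\le b_n|Q|^{1/2},\qquad\|Y_Q^n\|_4\le u_{n+1}|Q|^{1/2}.$$

Then $\|W(\sum_nY^n)\|_{2,\infty}^2\le C\sum_{n\in\mathcal N}4^nb_n^2$.

*Proof.* We have $\|\max_{Q\in\mathcal D_j}Y_Q^n\|_4\le u_{n+1}2^{-j/4}$. The levels $j\ge2^{n+4}-1$ therefore contribute at most $C\sum_nu_n^{-2}\le C\sum_nb_n/u_n$ in $L^4$. Cauchy–Schwarz bounds this as required.

Divide the other levels into groups $2^l-1\le j<2^{l+1}-1$, with $0\le l\le n+3$. For $R\in\mathcal D_{2^l-1}$, put

$$X_R^n=\sum_{j\text{ in group }l}\ \max_{Q\in\mathcal D_j,\,Q\subseteq R}Y_Q^n .$$

A union bound and the weak triangle inequality give $\|X_R^n\|_{2,\infty}\le2^{l+1}b_n|R|^{1/2}$. For a fixed offset $m=n-l$, these families are independent across $l$. Lemma A.2 bounds their contribution by $C2^{-m}(\sum4^nb_n^2)^{1/2}$. Sum over $m\ge-3$. ∎

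#### The bound in regime (a)

Write $q=q_*$, so that $2<q<D$. By scaling, it suffices to prove $\mathbb P[N^*>C]\le C\varepsilon$ whenever $\varepsilon=\mathbb E|M|^q\le1$.

For $n\ge0$, let $I_n=\{i:2^{-(n+1)p}<\ell_i^2\le2^{-np}\}$. Set $\xi_i=M_i\mathbf 1\{|M_i|\le2^{np}\}$ on $I_n$. By (6),

$$\mathbb P[\exists i:\xi_i\ne M_i]\le C\sum_n2^{npq}\,\mathbb P[|M|>2^{np}]\le C\varepsilon .$$

For $r>q$, define $e_n(r)=2^{-np(r-q)}\mathbb E[|M|^r\mathbf 1\{|M|\le2^{np}\}]$. Then

$$\sum_ne_n(r)\le C\varepsilon,\qquad\ell_i^{r-2}\mathbb E|\xi_i|^r\le2^{n\alpha(r-D)}e_n(r)\quad(i\in I_n). \tag{7}$$

At level $j$ in (5), split $\xi=\xi^j+\sum_n\xi^{j,n}$, where

$$\xi_i^{j,n}=\xi_i\mathbf 1\{i\in I_n,\ |\xi_i|>2^{(j+n)\alpha/2}\}.$$

For $\xi^j$, Lemma 3.1 applies with $r=4D$ and $v=b=2^{j\alpha/2}\varepsilon^{1/r}$. Hence

$$\Big\|\max_{Q\in\mathcal D_j}Y_Q[\xi^j]\Big\|_r\le C2^{jd/r}2^{-j\alpha/2}\varepsilon^{1/r}=C2^{-j\alpha/4}\varepsilon^{1/r}.$$

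The sum over $j$ exceeds $1$ with probability at most $C\varepsilon$.

For $\xi^{j,n}$, put $\gamma=(q-2)/4$. Its coordinates have variance at most $2^{-2\gamma\alpha(j+n)}\varepsilon\le1$. Take $r=D+\gamma$ if $n\le j$, and $r=D-\gamma>q$ if $n>j$. Since $2^{-j\alpha r}=|Q|2^{-j\alpha(r-D)}$, Lemma 3.1 and (7) give

$$\mathbb EY_Q[\xi^{j,n}]^r\le C|Q|\,2^{-\gamma\alpha|n-j|}\big(2^{-\gamma\alpha n}\varepsilon+e_n(r)\big).$$

For a fixed offset $m=n-j$, different levels use disjoint observations. By Lemma A.2, their contribution to (5) has $L^r$ norm at most $C2^{-\gamma\alpha|m|/r}\varepsilon^{1/r}$. Sum separately over $m\le0$ and $m>0$. Each sum exceeds $1$ with probability at most $C\varepsilon$. This proves Table 1(a).

#### The bounds in regimes (b) and (c)

*Independent magnitude blocks.* Take independent variables $\zeta_i^n$ distributed as $M\mathbf 1\{u_n<|M|\le u_{n+1}\}$ for $n\ge1$, and as $M\mathbf 1\{|M|\le4\}$ for $n=0$. The sum $\zeta_i=\sum_n\zeta_i^n$ almost surely has finitely many nonzero terms. By Lévy's inequality,

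$$\mathbb P[|\zeta_i|>v]\ge\tfrac12\big(1-e^{-\mathbb P[|M|>v]}\big)\ge\tfrac14\mathbb P[|M|>v].$$

By comparison, it suffices to treat the noise $\zeta$. Put $w_0=4$ and $w_n^2=\tau(u_n)+u_n^{-2}$ for $n\ge1$. Then

$$|\zeta_i^n|\le u_{n+1},\qquad\|\zeta_i^n\|_{2,\infty}\le w_n,\qquad\mathbb E(\zeta_i^n)^2\le3\cdot2^nw_n^2 .$$

For $\|a\|\le1$, truncate the summands of $a^\top\zeta^n$ at $\lambda$ and apply Rosenthal's inequality with $r=6$. This gives

$$\mathbb P[|a^\top\zeta^n|>\lambda]\le\frac{Cw_n^2}{\lambda^2}+\frac{C\,8^nw_n^6}{\lambda^6}\le\frac{Cw_n^2}{\lambda^2}\qquad(\lambda\ge2^{3n/4}w_n). \tag{8}$$

*Uniformity in time.* We claim that, for any kernel and any set $\mathcal N$ of blocks,

$$\Big\|Z\Big(\sum_{n\in\mathcal N}\zeta^n,\psi\Big)\Big\|_{2,\infty}\le C\|\psi\|\Big(\sum_{n\in\mathcal N}4^nw_n^2\Big)^{1/2}. \tag{9}$$

Let $\|\psi\|=1$ and fix a finite horizon. Define a curve by $\mathbf v(1-\sigma_t^2(\psi))=\mathbf h_t(\psi)$, interpolated linearly and continued constantly up to $1$. By (4), it is well defined, $\mathbf v(0)=0$, and $\|\mathbf v(s)-\mathbf v(s')\|^2\le3|s-s'|$.

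For a dyadic interval $I$, let $\mathbf v_I$ be the increment over its left half. Binary expansion gives $|a^\top\mathbf v(s)|\le\sum_{I\ni s}|a^\top\mathbf v_I|$ for all $a$ and $s<1$. Put

$$Y_I^n=\big(|\mathbf v_I^\top\zeta^n|-2\cdot2^{3n/4}w_n|I|^{1/2}\big)_+ .$$

By (8) and the boundedness of $\zeta^n$, these variables satisfy the hypotheses of Lemma A.3 in dimension one, with $b_n=w_n$, after division by a constant. Along any chain, the subtracted terms sum to at most $C\sum2^{3n/4}w_n\le C(\sum4^nw_n^2)^{1/2}$. This proves (9).

*Uniformity in the input.* If $p>d$, then (9), (3) and a union bound give

$$\Big\|\max_{Q\in\mathcal D_j}Y_Q[\zeta]\Big\|_{2,\infty}\le C2^{j(d-p)/2}(1+J_1(M))^{1/2}.$$

Summing over $j$ in (5) proves Table 1(c).

If $p=d$, then $\|\psi_{Q,a}\|\le C|Q|^{1/2}$. Using (9) for a single block, and Lemma 3.1 with $r=4$, we obtain

$$\|Y_Q[\zeta^n]\|_{2,\infty}\le C2^nw_n|Q|^{1/2},\qquad\|Y_Q[\zeta^n]\|_4\le Cu_{n+1}|Q|^{1/2}.$$

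Lemma A.3 bounds the weak norm of (5) by $C(\sum16^nw_n^2)^{1/2}$. By (3), this proves Table 1(b).

#### The implications 1 ⇒ 2 ⇒ 3

Split $M=M'+M''$, where $M''=M\mathbf 1_{|M|>b}-\mathbb E[M\mathbf 1_{|M|>b}]$. Then $M'$ is bounded and centered. Fix $\varepsilon>0$ and let $b\to\infty$. In regime (a), $\|M''/\varepsilon\|_{q_*}\to0$. In the other regimes, for large $b$, the function $\tau$ associated with $M''/\varepsilon$ is at most $4\varepsilon^{-2}\tau(\max\{b,\varepsilon u/2\})$ on $u\ge1$. Dominated convergence gives $J_\kappa(M''/\varepsilon)\to0$.

By Table 1, for each $m\ge1$ we can thus choose $b$ so that the noise term of $M''$ is everywhere at most $1/m$, except with probability $2^{-m-1}\delta$. With the same exceptional probability, Proposition 3.3 bounds the noise term of $M'$ by $C_{m,\delta,M}\,\sigma_t(x)^{1/2}$. The proof of that upper bound uses only Lemmas 3.1 and A.1. None of these choices depends on the design. By (1), statement 2 holds with

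$$\omega_\delta(\sigma)=\inf_m\big(C_{m,\delta,M}\sqrt\sigma+1/m\big).$$

Statement 3 follows from statement 2 because $\delta$ is arbitrary.

#### Divergence

It remains to construct the counterexamples, which also prove 3 ⇒ 1. By (1), it suffices to make the noise term unbounded.

**Lemma A.4.** Let $(c_{z,i})$ be a bounded deterministic array with countably many rows, each finitely supported. Put $a_i=\sup_z|c_{z,i}|$. If $\sum_i\mathbb P[a_i|M|>K]=\infty$ for every $K$, then $\sup_z|\sum_ic_{z,i}M_i|=\infty$ almost surely.

*Proof.* Let $\tilde M_i$ be $M_i$ minus an independent copy, and choose $b$ with $\mathbb P[|M|\le b]\ge1/2$. Then

$$\mathbb P[a_i|\tilde M_i|>K]\ge\tfrac12\mathbb P[a_i|M|>K+b\sup\nolimits_ja_j].$$

By Borel–Cantelli, $\sup_ia_i|\tilde M_i|=\infty$ almost surely. Apply Lévy's inequality to finitely many rows and pass to the limit. The supremum for $\tilde M$ is then infinite with probability at least $1/2$. Hence the supremum for $M$ is infinite with positive probability. This is a tail event, so it has probability one. ∎

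**Regime (a).** Take the Matérn-$p/2$ kernel with uncertainty sampling. By duality,

$$\sigma_t^2(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_{\mathcal H_k}^2+\sum_{i\le t}g(x_i)^2}.$$

Among $n^d$ disjoint open cubes of side $1/n$, one contains at most $t/n^d$ design points. A smooth bump of height one in that cube has squared $H^{(p+d)/2}$ norm at most $Cn^p$. Taking $n=\lceil t^{1/(p+d)}\rceil$ gives $\max_x\sigma_t^2(x)\ge ct^{-1/q_*}$. Therefore, for every $p>0$,

$$h_{t,t}(x_t)=\ell_t^2=\frac{\sigma_{t-1}^2(x_t)}{1+\sigma_{t-1}^2(x_t)}\ge ct^{-1/q_*}. \tag{10}$$

By (6), $\ell_t\to0$, so the design is exploring. If $M\notin\mathcal L^{q_*}$, then $\sum_t\mathbb P[|M|>Kt^{1/q_*}]=\infty$ for every $K$. Apply Lemma A.4 to $c_{t,i}=h_{t,i}(x_t)$.

**Regimes (b) and (c).** Let $(\kappa,d')=(3,d)$ in (b) and $(\kappa,d')=(1,0)$ in (c). Assume $J_\kappa(M)=\infty$.

*Step 1: functions with logarithmic peaks.* For $m\ge1$, let $\mathcal S_m$ consist of the real, mean-zero, $1$-periodic functions on $\mathbb R^m$ with finite norm $\|F\|^2=\sum_j|j|^{2m}|\hat F(j)|^2$. This RKHS embeds in $\mathcal C^{m/2}$. Fix $n_0$, to be chosen in Step 2, and put $L_n=u_{n-n_0}$ for $n>n_0$. For $a\in L_n^{-1}\{0,\dots,L_n-1\}^m$, define

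$$F^m_{n,a}(y)=L_n^{-m/2}\sum_{j\in\mathbb Z^m:\ \sqrt{L_n}\le2|j|_\infty<L_n}|j|^{-m}\cos(2\pi j\cdot(y-a)).$$

The frequencies are distinct modulo $L_n$. Discrete Parseval therefore gives $\|\sum_ac_aF^m_{n,a}\|^2\le\sum_ac_a^2$. Different $n$ use disjoint frequencies, and $F^m_{n,a}(a)\ge cL_n^{-m/2}2^n$. For $m=0$, let $\mathcal S_0$ be the constants, with the single unit function $F^0=1$.

Let $\varphi(y)$ represent evaluation at $y$ in $\mathcal S_{d'}$. We say that the $\Lambda_n=L_n^{1+d'}$ vectors

$$G=(2\pi)^{-1}(F^1_{n,a})'\otimes F^{d'}_{n,a'}\in L^2[0,1]\otimes\mathcal S_{d'}$$

have *type* $n$. Over all types, $\|\sum c_GG\|^2\le\sum c_G^2$. The function $F^1_{n,a}$ has mean zero on its grid, so some grid value differs from $F^1_{n,a}(0)$ by at least $F^1_{n,a}(a)/2$. Hence each $G$ has grid points $s_G$ and $y_G$ with

$$|\langle G,\mathbf 1_{[0,s_G]}\otimes\varphi(y_G)\rangle|\ge c\,\Lambda_n^{-1/2}2^{(\kappa+1)n/2}. \tag{11}$$

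*Step 2: numbers of repetitions.* Choose $v_n\ge u_n$ with $v_n^2\,\mathbb P[|M|>v_n]\ge\frac12\min\{1,\tau(u_n)\}$. By (3), the integers $n>n_0$ split into consecutive finite intervals $\mathcal N_1,\mathcal N_2,\dots$ such that

$$\sum_{n\in\mathcal N_g}2^{(\kappa+1)n}v_n^2\,\mathbb P[|M|>v_n]\ge16^g. \tag{12}$$

For $n\in\mathcal N_g$, put

$$R_n=\big\lfloor16^{-g}2^{(\kappa+1)n}v_n^2/\Lambda_n\big\rfloor .$$

Since $g\le n$, the numerator is at least $4^{-n}u_n^2\ge u_n=L_n^{2^{n_0}}$. With $r=\lfloor\alpha\rfloor+1$, we can thus fix $n_0=n_0(p,d)$ so that $R_n\ge\Lambda_n^{4r+4}$.

*Step 3: the kernel.* Fix $g$ and let $L=\max_{n\in\mathcal N_g}L_n$. Let $\mathcal E_g$ have an orthonormal basis $(e_G)$ indexed by the vectors with type in $\mathcal N_g$. Let $\mathcal F_g$ be the tensor product of the step functions on the grid $1/L$ with the trigonometric polynomials in $\mathcal S_{d'}$ of frequency $|j|_\infty<L$. Denote its orthogonal projection by $\Pi_g$. Choose an orthonormal basis $(o_b)$ of $\mathcal F_g$ in which each vector is supported on one grid cell, with the cells ordered from left to right.

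Define the contraction $Ue_G=\Pi_gG$, and put

$$V=(I-\tfrac12UU^*)^{1/2},\qquad \upsilon_{g,b}=U^*o_b\oplus Vo_b,\qquad z_g(y)=\Pi_g(\mathbf 1\otimes\varphi(y)).$$

Periodic derivatives integrate to zero, so $U^*z_g(y)=0$ and $Vz_g(y)=z_g(y)$. In the orthogonal sum $\bigoplus_g(\mathcal E_g\oplus\mathcal F_g)$, set $\psi(y)=\sum_g2^{-g}z_g(y)$ and

$$\phi(x)=\chi(x)\psi(2x)+\sum_G\frac{\beta_G(x)}{\sqrt{R_{n(G)}}}\,e_G+\sum_{g,b}\frac{\beta_{g,b}(x)}{\sqrt{R_{g,b}}}\,\upsilon_{g,b}.$$

Here $n(G)$ is the type of $G$. The smooth cutoff $\chi$ equals $1$ where the first coordinate is at most $1/2$, and vanishes where it is at least $3/4$. The functions $\beta$ are rescaled smooth bumps, equal to $1$ at their centers, on disjoint balls in the latter region. The $i$-th ball of each family has radius $ci^{-2}$.

List the vectors $G$ by increasing type, so that those of type $n$ have position at most $2\Lambda_n$. The first series then has $C^r$ norm at most $C\sum_n\Lambda_n^{2r+1}R_n^{-1/2}<\infty$. Choose the integers $R_{g,b}$ so large that the second series also converges in $C^r$. Finally, $y\mapsto\langle w,\psi(y)\rangle$ has norm at most $\|w\|$ in $\mathcal S_{d'}$. Thus $k(x,x')=\langle\phi(x),\phi(x')\rangle$ has order $p$.

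For $p=d=1$, this kernel can also be made Lipschitz. Indeed, $\langle\psi(y),\psi(y')\rangle$ is Lipschitz because the partial sums of $\sum_j\sin(2\pi jy)/j$ are uniformly bounded. The remaining cross terms with $\psi$ are trigonometric polynomials divided by $\sqrt{R_{g,b}}$, and we may enlarge $R_{g,b}$.

*Step 4: the design.* Round $g$ has three stages.

1. For each $G$ of type $n\in\mathcal N_g$, sample the center of $\beta_G$ exactly $R_n$ times.
2. For $b=1,2,\dots$ in order, sample the center of $\beta_{g,b}$ exactly $R_{g,b}$ times.
3. Resample all centers used so far until $A_t\preceq I/g$ on the first $g$ summands.

Stage 3 terminates because $V$ is invertible, so the sampled features span those summands. Thus $A_t\to0$ strongly. As $\phi(\mathcal X)$ is compact, the design is exploring.

After stage 1, the restriction of $A_t$ to $\mathcal E_g\oplus\mathcal F_g$ is $A=\frac12I\oplus I$. The choice of $V$ gives $\langle\upsilon_{g,b},A\upsilon_{g,b'}\rangle=\mathbf 1_{b=b'}$. By Sherman–Morrison, after $b$ batches of stage 2 the restriction is

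$$A-\tfrac12\sum_{b'\le b}A\upsilon_{g,b'}\otimes A\upsilon_{g,b'} .$$

At that time, each stage-1 observation $i$ belonging to $G$ has weight

$$h_{t,i}(y/2)=-\frac{2^{-g}}{4\sqrt{R_n}}\sum_{b'\le b}\langle Ue_G,o_{b'}\rangle\langle o_{b'},z_g(y)\rangle .$$

When the cells up to $s_G$ have been completed, the sum equals $\langle G,\mathbf 1_{[0,s_G]}\otimes\varphi(y)\rangle$. Let $a_i$ be the supremum of $|h_{t,i}(y/2)|$ over $t$ and rational $y\in[0,1]^d$. By (11),

$$a_i\ge c\,2^{-g}2^{(\kappa+1)n/2}(\Lambda_nR_n)^{-1/2}\ge c\,2^g/v_n .$$

Fix $K$. By (12), every round with $c2^g\ge K$ contributes at least

$$\sum_{n\in\mathcal N_g}\Lambda_nR_n\,\mathbb P[|M|>v_n]\ge\tfrac12$$

to $\sum_i\mathbb P[a_i|M|>K]$. Lemma A.4 gives almost sure divergence. In regime (c), $\psi$ is constant, so the divergence occurs at $x=0$. ∎

### A.3 Proof of Proposition 3.3

Let $\varepsilon=\mathbb E|M|^q\le1$. By (1) and scaling, it suffices to show that $|N_t(x)|\le C\sigma_t(x)^\theta$ everywhere, except with probability $C\varepsilon$.

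Put $\xi_i=M_i\mathbf 1\{\ell_i^{2q_*}|M_i|^q\le1\}$. By (6), $\mathbb P[\exists i:\xi_i\ne M_i]\le C\varepsilon$. Choose $r\ge q$ with

$$r>D/(1-\theta),\qquad r(2q_*/q-1)\le D.$$

This is possible because $2q_*/q-1<1-\theta$, and because $r=q$ satisfies the second inequality. Then $\ell_i^{r-2}\mathbb E|\xi_i|^r\le\varepsilon$, so Lemma 3.1 applies with $v=b=\varepsilon^{1/r}$.

Fix $j$, and put $\eta=2^{-j\alpha}$ and $\bar\sigma=\max_x\sigma_0(x)$. Let $T_j$ be the supremum of $|\xi^\top\mathbf h_t(x)|$ over all $(t,x)$ with $\sigma_t(x)\le\bar\sigma\eta$. For $x\in Q\in\mathcal D_j$, split $\phi(x)$ into $P_Q(x)$ and a remainder. The levels above $j$ in Lemma A.1 bound the contribution of the remainder in $L^r$ by

$$C\varepsilon^{1/r}\sum_{j'>j}2^{j'(d/r-\alpha)}\le C\varepsilon^{1/r}\eta^{1-D/r}.$$

The values of $P_Q$ span a space of dimension $m\le C$. On it, consider the decreasing quadratic forms $\Gamma_t(\psi)=\sigma_t^2(\psi)+\eta^2\|\psi\|^2$. Their determinants lie in $[\eta^{2m},2^m]$. Grouping times by $\lfloor\log_2\det\Gamma_t\rfloor$ gives at most $C(j+1)$ intervals. On an interval starting at $t_0$, we have $\Gamma_{t_0}\le2\Gamma_t$.

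For the pairs defining $T_j$, it follows that $\Gamma_{t_0}(P_Q(x))\le2\Gamma_t(P_Q(x))\le C\eta^2$. Expand $P_Q(x)$ in a $\Gamma_{t_0}$-orthonormal basis. Its coefficients are at most $C\eta$, and each basis vector has $\sigma_{t_0}\le1$. There are at most $C(j+1)\eta^{-D}$ such vectors over all cubes and intervals. Applying Lemma 3.1 to each of them gives

$$\|T_j\|_r\le C\varepsilon^{1/r}(j+1)\,2^{-j\alpha(1-D/r)}.$$

Since $\theta<1-D/r$, we obtain $\|\sum_j2^{j\alpha\theta}T_j\|_r\le C\varepsilon^{1/r}$. Markov's inequality proves the upper bound.

For the converse, apply Lemma A.4 to $c_{t,i}=h_{t,i}(x_t)/\ell_t^\theta$. By (4), $|c_{t,i}|\le1$. By (10), $c_{t,t}=\ell_t^{2-\theta}\ge ct^{-1/q_\theta}$. The required series therefore diverges when $M\notin\mathcal L^{q_\theta}$. ∎

### A.4 Proof of Corollary 3.4

Necessity is the counterexample of regime (c). For sufficiency, split $M=M'+M''$ as in Appendix A.2. Lemma 3.1 bounds the supremum over $t\ge t_0$ of the noise term of $M'$ by $C\|M'\|_4\,\sigma_{t_0}(x)$ in $L^4$. That term therefore tends to zero almost surely.

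By (9), (3) and comparison, the supremum of the noise term of $M''$ has arbitrarily small weak $L^2$ norm once the truncation level is large. Neither estimate uses smoothness. Hence $N_t(x)\to0$ almost surely, and (1) completes the proof. ∎
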